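# Periodicity in Stochastic Games with Tail-Measurable Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in every stochastic game with finitely many players, states, and actions, and with bounded, Borel-measurable, and tail-measurable payoffs, the minmax values and the equilibrium payoffs of a subgame are periodic in the stage at which the subgame starts. With $m$ states, the longest possible period is exactly $\binom{m}{\lfloor m/2\rfloor}$ for a player's minmax value, and is $(2^ne)^{m+o(m)}$ for the equilibrium payoffs of a fixed number $n\ge2$ of players. An eight-player example shows that subgame-perfect equilibrium payoffs need not be periodic.

**MSC 2020:** 91A15, 91A06, 47H09.

**Keywords:** Stochastic game, tail-measurable payoff, equilibrium payoff, periodicity.

## 1 Introduction

In a stochastic game, the players' actions steer a state variable over infinitely many stages, and each player's payoff depends on the resulting run. We consider games with finitely many players, states, and actions, and with bounded Borel-measurable payoffs.

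There are two common ways to say that a payoff depends only on the long run. It is *shift-invariant* if it is unaffected by deleting finitely many stages, and *tail-measurable* if it is unaffected by altering finitely many stages. The second condition is weaker, because it lets the payoff consult the clock. For instance, it allows a reward for eventually playing the $t$-th binary digit of $\sqrt2$ at each stage $t$.

Flesch and Solan [6] extended the equilibrium existence theorem of Vieille [11] to two-player games with shift-invariant payoffs. Their proof uses the fact that the minmax value of a subgame depends only on its initial state. For tail-measurable payoffs this remains true in repeated games (Ashkenazi-Golan, Flesch, Predtetchinski, and Solan [2]) and in absorbing games (Ashkenazi-Golan, Flesch, and Solan [3]). It fails in general: in Example 4.1 of [6] the value depends on the parity of the stage. Flesch and Solan therefore regard tail-measurable payoffs as leading to countably many states, one for each pair of a state and a stage. The gap between the two notions is also noted by Gimbert and Kelmendi [8].

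A recent preprint of Yin [12] proves that $\varepsilon$-equilibria exist for all bounded Borel-measurable payoffs. This settles existence, but leaves a question raised by the example in [6], which seems not to have been asked. *A tail-measurable payoff can depend on the clock in an arbitrarily complicated way. In which ways can the solution of the game depend on it?*

Our main result is that values and equilibrium payoffs depend only on the stage modulo a number that is bounded in terms of the number $m$ of states. Here an equilibrium payoff is a limit of $\varepsilon$-equilibrium payoffs as $\varepsilon\to0$. Each player's minmax value has period at most $\binom m{\lfloor m/2\rfloor}$, and this bound is attained. The equilibrium payoffs can have a much longer period, and we determine its exponential growth rate for every fixed $n\ge2$.

Subgame perfection behaves differently. We construct a game with eight players and fifteen states in which the set of subgame-perfect equilibrium payoffs determines the starting stage.

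The result on values adapts the argument of Lemmens and Scheutzow [9], who proved the conjecture of Gunawardena and Sparrow on periodic points of monotone, additively homogeneous maps. See Nussbaum [10] for earlier work on limit sets of nonexpansive maps. This approach does not apply to equilibria, since equilibrium payoffs do not depend nonexpansively on continuation payoffs. We show instead that the players can resynchronize their plan with the clock, late in the play, without creating profitable deviations. To deter deviations we use the tests of [6, 7] and a result of Alon, Gunby, He, Shmaya, and Solan [1].

Section 2 contains the model and the results, Section 3 the proofs, and Section 4 some remarks and open questions.

## 2 Model and Main Results

### 2.1 The game

**Definition 2.1 (stochastic game).** A *stochastic game* consists of a set of players $I=\{1,\dots,n\}$, a set $S$ of $m$ states, finite action sets $A_i$ with product $A$, a transition function $p:S\times A\to\Delta(S)$, and a payoff function $f=(f_i)_{i\in I}$. A *run from stage* $t\in\mathbb Z$ is a sequence $(s^t,a^t,s^{t+1},a^{t+1},\dots)$ with $p(s^{k+1}\mid s^k,a^k)>0$ for all $k\ge t$. The function $f$ is defined on the runs from stage 1, and is bounded and Borel-measurable.

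The *history* at stage $k$ is the prefix $h^k=(s^t,a^t,\dots,s^k)$. The players observe it and choose their actions simultaneously. A *strategy* $\sigma_i$ assigns a mixed action $\sigma_i(h)\in\Delta(A_i)$ to each history $h$. Mixed action profiles are always product distributions.

### 2.2 Starting at an arbitrary stage

**Definition 2.2 (tail-measurability).** The function $f$ is *tail-measurable* if it takes the same value on any two runs that coincide at all sufficiently large stages.

We assume throughout that $f$ is tail-measurable. Then $f$ extends to runs from any stage $t\in\mathbb Z$. Indeed, take the first stage $k\ge\max\{t,1\}$ at which the run is in a state that lies on a cycle of possible transitions. Replace the part before stage $k$ by a fixed history from stage 1, obtained by going backwards along that cycle, and evaluate $f$. The extension is Borel-measurable. Moreover, *two runs that coincide at all large stages have the same payoff, even if they start at different stages.*

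**Notation 2.3 (the game $\Gamma(s,t)$).** For $s\in S$ and $t\in\mathbb Z$, let $\Gamma(s,t)$ be the game that starts in state $s$ at stage $t$. The subgame after any history that ends in state $s$ at stage $t$ is $\Gamma(s,t)$.

### 2.3 Values and equilibria

For a strategy profile $\sigma$ in $\Gamma(s,t)$, denote player $i$'s expected payoff and best-reply payoff by
$$\gamma_i(\sigma)=\mathbf E_\sigma[f_i],\qquad b_i(\sigma)=\sup_{\sigma_i'}\gamma_i(\sigma_i',\sigma_{-i}).$$
Her *minmax value* is $v_i(s,t)=\inf_{\sigma_{-i}}\sup_{\sigma_i}\gamma_i(\sigma)$, and her *maxmin value* is $\underline v_i(s,t)=\sup_{\sigma_i}\inf_{\sigma_{-i}}\gamma_i(\sigma)$.

**Definition 2.4 (equilibrium payoffs).** The profile $\sigma$ is an *$\varepsilon$-equilibrium* if $b_i(\sigma)\le\gamma_i(\sigma)+\varepsilon$ for all $i$. It is *subgame-perfect* if it induces an $\varepsilon$-equilibrium after every history. Let $\mathcal E(s,t)$ be the set of all limits of payoff vectors of $\varepsilon$-equilibria of $\Gamma(s,t)$ as $\varepsilon\to0$. Define $\mathcal E^*(s,t)$ in the same way using subgame-perfect $\varepsilon$-equilibria.

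### 2.4 Main results

Let $B_m=\binom m{\lfloor m/2\rfloor}$ and $\Lambda_m=\operatorname{lcm}(1,\dots,m)$. In the four theorems, a game means a stochastic game with finitely many players, states, and actions, and with bounded, Borel-measurable, and tail-measurable payoffs.

**Theorem 2.5.** *In every game with $m$ states, and for every player $i$, each of the sequences $t\mapsto v_i(\cdot,t)$ and $t\mapsto\underline v_i(\cdot,t)$ is periodic, with period at most $B_m$.*

**Theorem 2.6.** *Consider a game with $m$ states, and let $P$ be a common period of the players' minmax values. Let $t'\equiv t \pmod{P\Lambda_m}$. For every state $s$, every strategy profile $\sigma$ in $\Gamma(s,t)$, and every $\delta>0$, there is a strategy profile $\sigma'$ in $\Gamma(s,t')$ such that*
$$|\gamma_i(\sigma')-\gamma_i(\sigma)|\le\delta\quad\text{and}\quad b_i(\sigma')\le b_i(\sigma)+\delta\qquad\text{for all } i\in I.$$
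*In particular, $\mathcal E(s,t')=\mathcal E(s,t)$.*

Thus the equilibrium payoffs have a period of at most $B_m^n\Lambda_m$. They also have the period $\Lambda_{B_m}\Lambda_m$, which depends on the number of states alone.

**Theorem 2.7.**

1. *For every $m\ge2$ and $1\le P\le B_m$, there is a two-player zero-sum game with $m$ states in which $t\mapsto v_1(\cdot,t)$ has least period $P$.*
2. *Fix $n\ge2$. Among games with $n$ players and $m$ states, the largest least period of $t\mapsto(\mathcal E(s,t))_{s\in S}$ is $(2^ne)^{m+o(m)}$ as $m\to\infty$.*

**Theorem 2.8.** *There is a game with 8 players and 15 states, with a state $s_*$ for which the sets $\mathcal E^*(s_*,t)$, $t\in\mathbb Z$, are nonempty and pairwise distinct.*

**Structure and sketch of the proofs.** The values form a bounded two-sided orbit of a monotone operator. In Section 3.2 we map this orbit injectively to an antichain of subsets of $S$.

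Theorem 2.6 is proven in Sections 3.3 and 3.4. The players first follow $\sigma$, ignoring the change in the clock, until the payoff and the set of recurring states are almost determined. They then wander within this set, using perturbations of mixed actions that $\sigma$ uses in the limit. They stop when the current state and the true stage match those of a suitable history of $\sigma$, and they adopt that history as their past.

Sections 3.5 and 3.6 contain the constructions for Theorems 2.7 and 2.8.

## 3 Proofs

### 3.1 Preliminary Notation

Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate. For $w\in\mathbb R^S$, let $\mathbf E[w\mid s,x]$ be the expectation of $w$ at the next state when the mixed action profile $x$ is played in state $s$.

Player $i$'s *threat level* is the best that she can get by deviating now and being minmaxed afterwards:
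$$T_i(s,t,x)=\max_{a_i\in A_i}\mathbf E[v_i(\cdot,t+1)\mid s,a_i,x_{-i}].$$

Let $\sigma$ be a strategy profile and $h$ a history that ends in state $s$ at stage $t$. Write $T^\sigma(h)=T(s,t,\sigma(h))$, and let $Z^\sigma_i(h)$ be player $i$'s best-reply payoff in the subgame after $h$. Conditioning on the next history gives
$$Z_i^\sigma(h)=\max_{a_i}\mathbf E[Z_i^\sigma(h^{t+1})\mid h,a_i,\sigma_{-i}(h)].$$
Hence $Z_i^\sigma$ is a supermartingale under $(\sigma_i',\sigma_{-i})$ for every $\sigma'_i$.

Continuation strategies can be chosen separately after each of the finitely many next histories. Therefore
$$v_i(s,t)=\min_xT_i(s,t,x),\qquad \underline v_i(s,t)=\max_{x_i}\min_{a_{-i}}\mathbf E[\underline v_i(\cdot,t+1)\mid s,x_i,a_{-i}],\tag{1}$$
and
$$v(s,t)\le T^\sigma(h)\le Z^\sigma(h).\tag{2}$$

### 3.2 Periodicity of the Values

By (1), Theorem 2.5 follows from the next lemma. Its second step is the antichain argument of [9], carried out for a compact orbit closure in place of a finite orbit.

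**Lemma 3.1.** *Let $\Phi:\mathbb R^S\to\mathbb R^S$ be monotone and commute with the addition of constants. Every bounded sequence $(w_t)_{t\in\mathbb Z}$ with $w_t=\Phi(w_{t+1})$ for all $t$ is periodic, with period at most $B_m$.*

**Proof.** Write $\operatorname{top}(x)=\max_sx(s)$. Since $x\le y+\operatorname{top}(x-y)$, we have $\operatorname{top}(\Phi x-\Phi y)\le\operatorname{top}(x-y)$. In particular, $\Phi$ is nonexpansive in the maximum norm. The closure $K$ of $\{w_t\}$ is compact, and $\Phi(K)=K$.

**Step 1: A transitive group.** Let $G$ be the uniform closure of $\{\Phi^k|_K:k\ge1\}$. By the Arzelà–Ascoli theorem, $G$ is a compact commutative semigroup. Its elements map $K$ onto $K$ and do not increase $\operatorname{top}(x-y)$.

Given $g\in G$, choose exponents with $k_{j+1}\ge k_j+2$ along which $g^{k_j}$ converges. As $g^{k_j}$ is onto, $g^{k_{j+1}-k_j}$ converges to the identity. Any accumulation point of $g^{k_{j+1}-k_j-1}$ is then an inverse of $g$. So $G$ is a group, and its elements preserve $\operatorname{top}(x-y)$. The orbit $Gw_0$ is closed and contains every $w_t$, so $G$ is transitive on $K$.

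It follows that $\ell(g)=\operatorname{top}(gx-x)$ does not depend on $x\in K$. The function $\ell$ is continuous and subadditive. Also, $\ell(g)>0$ for $g\neq\mathrm{id}$. Indeed, if $\ell(g)\le0$, then $g$ fixes a point of $K$ with minimal sum of coordinates. By commutativity and transitivity, it then fixes all of $K$.

**Step 2: An antichain.** For $x\in K$, let
$$c(x)=\{s\in S:\ x(s)-(g^{-1}x)(s)<\ell(g)\text{ for all }g\in G\setminus\{\mathrm{id}\}\}.$$
We show that $c(x)\not\subseteq c(y)$ whenever $y=gx\ne x$.

The set of $u\in G$ with $\ell(ug)=\ell(u)+\ell(g)$ is compact and contains the identity. Choose $u$ in this set with maximal $\ell(u)$, and choose $s$ with $(uy)(s)-x(s)=\ell(ug)$. Since $(uy)(s)-y(s)\le\ell(u)$, we get $y(s)-x(s)=\ell(g)$. Hence $s\notin c(y)$.

Suppose that also $s\notin c(x)$. Then $x=g'z$ and $x(s)-z(s)=\ell(g')$ for some $g'\ne\mathrm{id}$. Thus
$$\ell(u)+\ell(g)+\ell(g')=(uy)(s)-z(s)\le\ell(ug'g)\le\ell(ug')+\ell(g)\le\ell(u)+\ell(g')+\ell(g).$$
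Equality holds throughout, so $ug'$ contradicts the choice of $u$.

By Sperner's theorem, $|K|\le B_m$. Since $\Phi$ permutes $K$, the lemma follows. ∎

### 3.3 Detecting Deviations

In this subsection and the next, we normalize the payoffs to lie in $[0,1]$. The following lemma is due to Alon, Gunby, He, Shmaya, and Solan [1]. We reproduce the proof in the form given by Yin [12], following Cardozo [4].

**Lemma 3.2.** *Let $\mathcal A$ be a set of histories, none of which extends another, that is reached with probability at most $q$ under a profile $\rho$. There is a map $\beta:\mathcal A\to I$ such that, for every $i$ and $\sigma_i$, the probability under $(\sigma_i,\rho_{-i})$ of reaching some $h\in\mathcal A$ with $\beta(h)\ne i$ is at most $2\sqrt q$.*

**Proof.** Suppose first that $\mathcal A$ is finite. Consider the finite zero-sum game in which an adversary chooses a player and a pure deviation, and a judge chooses $\beta$ to minimize the probability of error. By Kuhn's theorem, a mixed strategy of the adversary amounts to probabilities $\alpha_i$ and strategies $\sigma_i$.

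Let $Q(h)$, $Q_i(h)$, and $Q_{ij}(h)$ be the probabilities of $h$ when nobody deviates, when $i$ deviates, and when both $i$ and $j\ne i$ deviate. Multiplying the probabilities along $h$ gives $Q_i(h)Q_j(h)=Q(h)Q_{ij}(h)$. Let $\beta(h)$ maximize $\alpha_iQ_i(h)$. Then
$$\Big(\sum_{i\ne\beta(h)}\alpha_iQ_i(h)\Big)^2\le\sum_{i\ne j}\alpha_i\alpha_jQ_i(h)Q_j(h)=Q(h)\sum_{i\ne j}\alpha_i\alpha_jQ_{ij}(h).$$
Take square roots and sum over $h\in\mathcal A$. By the Cauchy–Schwarz inequality, the probability of error is at most $\sqrt q$.

By the minimax theorem, some random $\beta$ achieves this bound against every deviation. Naming a most likely player at each $h$ at most doubles the error. For infinite $\mathcal A$, take a pointwise accumulation point of the maps obtained for an exhausting sequence of finite subsets. ∎

The next lemma uses the closed-set test and the cumulative-risk test of [6]. Similar multiplayer arguments appear in [7] and [12].

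**Lemma 3.3.** *Let $\rho$ be a profile in $\Gamma(s,t)$, let $N\ge t$, and let $\delta>0$. For each history $h^N$, let $u(h^N)\ge v(s^N,N)$ be a vector. Suppose that, with probability at least $1-\delta$ under $\rho$,*
$$f\le u(h^N)\quad\text{and}\quad T^\rho(h^k)\le u(h^N)\ \text{ for all }k\ge N.\tag{3}$$
*Then there is a profile $\rho'$ such that, for all $i$,*
$$|\gamma_i(\rho')-\gamma_i(\rho)|\le\delta'\quad\text{and}\quad b_i(\rho')\le\sup_{\sigma_i}\mathbf E_{\sigma_i,\rho_{-i}}[u_i(h^N)]+\delta',$$
*where $\delta'$ depends only on $\delta$ and $n$, and tends to 0 with $\delta$.*

**Proof.** By inner regularity, there is a closed set $R$ of runs satisfying (3) with $\mathbf P_\rho(R)\ge1-2\delta$. Call a history at a stage $k\ge N$ *safe* if it is a prefix of a run in $R$. A run belongs to $R$ exactly when all these prefixes are safe.

For a safe $h$, let $\pi_i(h,a_i)$ be the probability under $(a_i,\rho_{-i}(h))$ that the next history is unsafe. For an unsafe $h$, let $\pi_i(h,a_i)=0$. Put $\zeta_i^k=\sum_{l=N}^{k-1}\pi_i(h^l,a_i^l)$. Let $\theta$ be the first stage $k\ge N$ at which $h^k$ is unsafe or $\max_j\zeta_j^k>\sqrt\delta$.

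Since $\mathbf E_\rho[\zeta_j^\infty]\le2\delta$, Markov's inequality gives $\mathbf P_\rho(\theta<\infty)\le q:=2\delta+2n\sqrt\delta$. Apply Lemma 3.2 to the histories $h^\theta$. The profile $\rho'$ follows $\rho$ until stage $\theta$. From then on, the opponents of $j=\beta(h^\theta)$ hold her payoff to at most $v_j(s^\theta,\theta)+\delta$. Clearly $|\gamma_i(\rho')-\gamma_i(\rho)|\le q$.

Fix a deviation $\sigma_i$, and write $u_i$ for $u_i(h^N)$. Player $i$'s payoff is at most
$$\mathbf E_{\sigma_i,\rho_{-i}}\big[f_i\mathbf 1_{\theta=\infty}+v_i(s^\theta,\theta)\mathbf 1_{\theta<\infty}\big]+\delta+2\sqrt q.$$
We compare the integrand with $u_i$ on four events.

- On $\{\theta=\infty\}$, the run is in $R$, so $f_i\le u_i$.
- The event $\{\theta=k+1,\ \zeta_i^\theta>\sqrt\delta\}$ equals $\{\theta>k,\ \zeta_i^{k+1}>\sqrt\delta\}$, and is determined by $(h^k,a_i^k)$. On it $h^k$ is safe, so the conditional expectation of $v_i(s^\theta,\theta)$ is at most $T_i^\rho(h^k)\le u_i$.
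- The event that $N<\theta<\infty$, $\zeta_i^\theta\le\sqrt\delta$, and $h^\theta$ is unsafe has probability
$$\mathbf E_{\sigma_i,\rho_{-i}}\Big[\sum_{k\ge N}\pi_i(h^k,a_i^k)\mathbf 1_{\{\theta>k,\ \zeta_i^{k+1}\le\sqrt\delta\}}\Big]\le\sqrt\delta.$$
- In all other cases, $\theta=N$ or $h^\theta$ is safe. Then $v_i(s^\theta,\theta)\le u_i$, by assumption or by (2).

The lemma holds with $\delta'=q+\delta+\sqrt\delta+2\sqrt q$. ∎

### 3.4 Resetting the Clock: Proof of Theorem 2.6

Fix $\sigma$ in $\Gamma(s,t)$ and write $Z=Z^\sigma$. Let $\delta<1/2$ be the reciprocal of an integer. It suffices to obtain errors that tend to 0 with $\delta$.

A *node* is an element of $S\times\mathbb Z_P$, and the node at stage $k$ is $c^k=(s^k,k\bmod P)$. By the choice of $P$, threat levels depend on the stage only through the node. We write $T(c,x)$.

**Step 1: The recurrent part of a run.** For a run, let $D$ be the set of pairs $(c,a)$ that occur infinitely often as $(c^k,a^k)$. Let $D_c=\{a:(c,a)\in D\}$ and $C=\{c:D_c\ne\emptyset\}$. Draw an edge from $c=(s',j)\in C$ to $(s'',j+1)$ whenever $p(s''\mid s',a)>0$ for some $a\in D_c$. Almost every run under $\sigma$ has the following properties.

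- (a) $a\in D_c$ if and only if $\sum_{k:\,c^k=c}\sigma(a\mid h^k)=\infty$.
- (b) Every edge ends in $C$.
- (c) $Z(h^k)$ converges to a limit $Z^\infty\ge f$.

Properties (a) and (b) follow from the conditional Borel–Cantelli lemma. Property (c) follows from supermartingale convergence and Lévy's zero-one law, because $Z(h^k)\ge\mathbf E_\sigma[f\mid h^k]$. We consider only runs with these properties.

Such a run eventually moves along edges and visits each node of $C$ infinitely often, so the graph is strongly connected. Let $d$ be the greatest common divisor of its cycle lengths. Every cycle length is a multiple of $P$, and a simple cycle has length at most $mP$. Hence
$$d\text{ divides }P\Lambda_m.\tag{4}$$

The cyclic classes of the graph give a map $\chi:C\to\mathbb Z_d$ that increases by 1 along every edge. Normalize it so that $\chi(c^k)\equiv k\pmod d$ for all large $k$.

The *type* of the run is $\omega=(D,\chi,y,z)$, where $y$ and $z$ are $f$ and $Z^\infty$ rounded up to multiples of $\delta$. Thus $y\le z$. There are finitely many types, and we discard those of probability zero.

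**Step 2: Moving inside $C$.** *For each type and each $(c,a)\in D$, there is a mixed action profile $x^{c,a}$ with*
$$a\in\operatorname{supp}(x^{c,a})\subseteq D_c\quad\text{and}\quad T(c,x^{c,a})\le z+\delta.\tag{5}$$

Take a run of this type. By (a), there is a subsequence of its visits to $c$ along which $\sigma(a\mid h^k)>0$ and
$$\frac{\sigma(A\setminus D_c\mid h^k)}{\sigma(a\mid h^k)}\to0.$$
We may assume that $\sigma(h^k)$ converges along this subsequence to some $x$. By (2) and (c), $T(c,x)\le z$.

Suppose that $a'_j\in\operatorname{supp}(x_j)\cup\{a_j\}$ for every $j$. Then
$$\frac{\sigma(a'\mid h^k)}{\sigma(a\mid h^k)}\ge\prod_{j:\,a'_j\ne a_j}\sigma_j(a'_j\mid h^k),$$
and the right-hand side has a positive limit. Hence $a'\in D_c$. So $x_j^{c,a}=(1-\eta)x_j+\eta a_j$ satisfies (5) for small $\eta>0$.

**Step 3: Settled histories.** Call a history $h$ of $\Gamma(s,t)$ at stage $k$ *settled for* $\omega=(D,\chi,y,z)$ if:

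- its node $c$ lies in $C$ and $\chi(c)\equiv k\pmod d$;
- $z\le Z(h)+2\delta$;
- with probability at least $1-\delta$ under $\sigma$ after $h$, the run has type $\omega$ and $Z(h^l)\le z+\delta$ for all $l\ge k$.

A history is settled for at most one type.

On almost every run of type $\omega$, all sufficiently long prefixes are settled for $\omega$. For the first two conditions this is clear. For the third, let $\Omega_j$ be the event that the type is $\omega$ and $Z(h^l)\le z+\delta$ for all $l\ge j$. These events increase to the event that the type is $\omega$, and Lévy's zero-one law applies to each of them.

Consequently, there is a stage $N$ with two properties. First, $h^N$ is settled with probability at least $1-\delta$. Second, for every type $\omega$ and *every* stage $k\ge N$, some history at stage $k$ is settled for $\omega$.

**Step 4: A profile $\rho$ in $\Gamma(s,t')$.** In the first $N-t$ stages, the players follow $\sigma$ as though the game had started at stage $t$. They reach the true stage $N'=N+t'-t$ with a sequence $h$, which we regard as a history of $\Gamma(s,t)$ at stage $N$. If $h$ is not settled, they continue arbitrarily.

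Suppose that $h$ is settled for $\omega=(D,\chi,y,z)$. By (4), the current node $c$ lies in $C$ and satisfies $\chi(c)\equiv N'\pmod d$. As long as the players use the profiles $x^{c,a}$, the play stays in $C$, and $\chi(c^k)\equiv k\pmod d$ for the true stage $k$. The players use these profiles until the true stage is at least $N$.

Choose a multiple $L$ of $d$ such that any two nodes in the same cyclic class are joined by a path of length exactly $L$. The players now proceed in rounds of $L$ stages.

At the start of a round, at stage $k$, they select a history $\widehat h$ at stage $k+L$ that is settled for $\omega$. Its node is in the same cyclic class as the current node. They select a path of length $L$ to that node and play the corresponding profiles $x^{c,a}$. If the play leaves the path, they finish the round with arbitrary profiles from Step 2 and begin a new round. If the path is completed, they follow $\sigma$ forever, as if the history were $\widehat h$.

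The probability of completing the path is bounded below by a positive constant, so some round succeeds almost surely.

**Step 5: Conclusion.** After a successful round, the true run coincides, stage by stage, with a run generated by $\sigma$ after $\widehat h$. By tail-measurability, the two have the same payoff. Using (2) and (5), we conclude the following. Given a history $h$ settled for $\omega$, with probability at least $1-\delta$ under $\rho$, we have $y-\delta\le f\le y$, and all threat levels from stage $N'$ on are at most $z+\delta$.

After such an $h$, the expected payoffs under both $\sigma$ and $\rho$ are within $2\delta$ of $y$. Hence $|\gamma_i(\rho)-\gamma_i(\sigma)|\le5\delta$.

Put $u(h)=Z(h)+3\delta$ for every $h$, settled or not. Since $v(\cdot,N')=v(\cdot,N)$, the hypotheses of Lemma 3.3 hold for $\rho$, with $N'$ and $2\delta$ in place of $N$ and $\delta$. Before stage $N'$, the opponents of player $i$ follow $\sigma_{-i}$. By the supermartingale property of $Z_i$,
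$$\sup_{\sigma'_i}\mathbf E_{\sigma'_i,\rho_{-i}}[u_i(h)]\le b_i(\sigma)+3\delta.$$
Lemma 3.3 now provides $\sigma'$.

Finally, the inequalities in the theorem turn an $\varepsilon$-equilibrium into an $(\varepsilon+2\delta)$-equilibrium with a nearby payoff. So $\mathcal E(s,t)\subseteq\mathcal E(s,t')$, and equality follows by symmetry. ∎

### 3.5 Long Periods: Proof of Theorem 2.7

**Proof of Part 1.** We realize a cyclic permutation of an antichain as a game. This is the known way to obtain long periods for monotone maps; see [9].

Let $X_\tau$, $\tau\in\mathbb Z_P$, be distinct subsets of $S$ of size $\lfloor m/2\rfloor$. In state $s$, player 1 chooses $\tau\in\mathbb Z_P$ and player 2 chooses $\tau'\in\mathbb Z_P$. The next state is a fixed state that lies in $X_{\tau+1}$ if $s\in X_\tau$, and outside $X_{\tau'+1}$ if $s\notin X_{\tau'}$. Such a state exists: if both requirements apply, then $\tau\ne\tau'$, and so $X_{\tau+1}\not\subseteq X_{\tau'+1}$.

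Player 1 receives 1 if $s^t\in X_t$ for all large $t$, and 0 otherwise. By always announcing the true stage, player 1 preserves the relation $s^t\in X_t$, and player 2 preserves its negation. Hence $v_1(\cdot,t)$ is the indicator of $X_t$. ∎

**Proof of Part 2.** We have $B_m=2^{m+o(m)}$ and, by the prime number theorem, $\Lambda_m=e^{m+o(m)}$. The upper bound therefore follows from Theorems 2.5 and 2.6.

For the lower bound, let $k=m-n-1$ be large. Choose distinct primes $P_1,\dots,P_n\in[B_k/2,B_k]$, and let $P$ be their product. We construct a game in which every period of the equilibrium payoffs is a multiple of $P\Lambda_k=(2^ne)^{m+o(m)}$.

**Step 1: The game.** The nonabsorbing states are $S_0=\{0,\dots,k-1\}$, and there are absorbing states $\star_0,\dots,\star_n$. Reaching $\star_0$ pays 0 to everybody. Reaching $\star_i$, $i\ge1$, pays 5 to player $i$ and 1 to the others.

For each $i$, let $(X^i_\tau)$ be a $P_i$-periodic sequence of subsets of $S_0$ of size $\lfloor k/2\rfloor$, distinct within a period. Let $z^1,\dots,z^k$ be distinct vectors in $(4,5)^n$ with equal Euclidean norms.

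The actions are $\mathrm{defend}(\tau)$, $\mathrm{attack}(\tau)$, $\mathrm{propose}(q,\tau)$, and $\mathrm{challenge}(s')$, where $\tau\in\mathbb Z_P$, $1\le q\le k$, and $s'\in S_0$. Players are indexed cyclically. In state $s\in S_0$, player $i$ *defends* if she plays $\mathrm{defend}(\tau)$ with $s\in X^i_\tau$. Player $i+1$ *attacks* if she plays $\mathrm{attack}(\tau')$ with $s\notin X^i_{\tau'}$. The transitions from $s$ are as follows.

- (T1) If only $i$ defends and $i+1$ attacks, the next state is a fixed element of $X^i_{\tau+1}\setminus X^i_{\tau'+1}$.
- (T2) If only $i$ defends and $i+1$ does not attack, it is $\star_{i+1}$. If several players defend, it is $\star_1$.
- (T3) If all players propose the same $(q,\tau)$, it is $s+1\bmod q$ when $s<q$ and $\tau=-1$, and it is $s$ otherwise.
- (T4) If all players but $i$ propose the same $(q,\tau)$, and $i$ plays $\mathrm{challenge}(s')$ with $s'\notin X^i_{\tau+1}$, it is $\star_i$ with probability $z_i^q/5$, and $s'$ otherwise.
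- (T5) In all other cases it is $\star_0$.

Let $a^{q,t}$ be the profile in which everybody proposes $(q,t\bmod P)$, and let $s^{q,t}=\lfloor t/P\rfloor\bmod q$. A nonabsorbed run pays $z^q$ if $(s^t,a^t)=(s^{q,t},a^{q,t})$ for all large $t$. Any other nonabsorbed run pays player $i$ the amount 1 if $s^t\in X^i_t$ for all large $t$, and 0 otherwise.

Player $i$ can always use the action defend with the true stage, and her opponents can all do the same with attack. As in Part 1, for $s\in S_0$,
$$v_i(s,t)\ge1\ \text{ if }s\in X^i_t,\qquad v_i(s,t)=0\ \text{ if }s\notin X^i_t.\tag{6}$$

We claim that, for $s\in S_0$,
$$z^q\in\mathcal E(s,t)\iff s=s^{q,t}.\tag{7}$$
For $q\ge2$, the sequence $t\mapsto s^{q,t}$ has least period $qP$. Hence (7) will complete the proof.

**Step 2: Sufficiency in (7).** Let the players use $a^{q,l}$ at every stage $l$, and hold a challenger to 0 if the play is not absorbed. This is possible by (6). The payoff is $z^q$. A challenge as in (T4) gives player $i$ the amount $z_i^q$, and any other deviation gives her at most 1.

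**Step 3: A one-stage estimate.** Fix $q$, and let $\alpha(s,x)$ be the probability of immediate absorption. *There is $\eta>0$ such that, for all $s\in S_0$, $t$, and $x$,*
$$T(s,t,x)\le z^q+\eta\quad\Longrightarrow\quad1-x(a^{q,t})\le\alpha(s,x)/\eta.\tag{8}$$

First suppose that $\alpha(s,x)=0$ and $T(s,t,x)\le z^q$. We show that $x=a^{q,t}$.

Every profile in the support of $x$ falls under (T1) or (T3). A change in one player's action cannot turn a profile of one kind into the other. Nor can it change the identity of the unique defender, or the common proposal. Since the support is a product set, there are two cases.

In the first case, all profiles in the support fall under (T1), with the same defender $i$. Then player $i+1$ obtains 5 by making a proposal, which contradicts $T_{i+1}\le z^q_{i+1}$.

In the second case, $x$ is a pure common proposal $(q',\tau)$. By (T4), $z^{q'}\le T(s,t,x)\le z^q$, so $q'=q$. If $\tau\not\equiv t\pmod{P_i}$, then player $i$ can challenge with a state in $X^i_{t+1}\setminus X^i_{\tau+1}$. By (6), this gives $T_i>z^q_i$. Hence $\tau\equiv t\pmod P$, as required.

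By Theorem 2.5, only finitely many pairs $(s,t)$ need to be considered. By compactness there is $\eta\in(0,2^{-n})$ such that, whenever $\alpha(s,x)\le\eta$ and $T(s,t,x)\le z^q+\eta$, each player uses her action in $a^{q,t}$ with probability at least $1/2$. Every unilateral departure from $a^{q,t}$ causes absorption with probability at least $1/2$. In this situation, therefore,
$$\alpha(s,x)\ge2^{-n}\sum_i\big(1-x_i(a_i^{q,t})\big)\ge\eta\big(1-x(a^{q,t})\big).$$
When $\alpha(s,x)>\eta$, the conclusion of (8) is trivial.

**Step 4: Necessity in (7).** Let $\sigma$ be an $\varepsilon$-equilibrium of $\Gamma(s,t)$ with payoff within $\varepsilon$ of $z^q$. The range of $f$ is finite, and $z^q$ has maximal Euclidean norm in it. Taking inner products with $z^q$ gives $\mathbf P_\sigma(f\ne z^q)=O(\varepsilon)$.

The process
$$Z_i^\sigma(h^l)-\mathbf E_\sigma[f_i\mid h^l]+\mathbf E_\sigma\big[\,|f_i-z^q_i|\ \big|\ h^l\big]$$
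is a nonnegative supermartingale with initial value $O(\varepsilon)$. By (2), it dominates $T_i^\sigma(h^l)-z_i^q$. By the maximal inequality, with probability $1-O(\varepsilon)$ all threat levels are at most $z^q+\eta$.

By (8), the probability that this happens and that at some stage $l$ a profile other than $a^{q,l}$ is played in $S_0$ is at most $\mathbf P_\sigma(\text{absorption})/\eta=O(\varepsilon)$.

Thus, for small $\varepsilon$, some run from $(s,t)$ uses $a^{q,l}$ at every stage $l$ and pays $z^q$. The profile $a^{q,l}$ permutes $S_0$ and maps $s^{q,l}$ to $s^{q,l+1}$. Hence $s=s^{q,t}$. ∎

### 3.6 Reading the Clock: Proof of Theorem 2.8

In the game below, each subgame-perfect outcome of "level $k$" records one bit of information about the starting stage. Two referees use the first $k-1$ bits to prevent any tampering with the $k$-th bit. Five further players force the levels to occur with prescribed probabilities.

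**Step 1: The game.** The players are a driver, an inspector, referees $0$ and $1$, and four auditors $(\kappa,\pm)$, where $\kappa\in\{0,1\}$.

The states are $s_*$, two waiting states $q_0,q_1$, two absorbing states $\top,\bot$, two entry states $(\kappa,0,\varnothing)$, and eight states $(\kappa,b,a)\in\{0,1\}^3$. Actions not mentioned below have no effect.

- In $s_*$, the inspector and each auditor may *stop*, which leads to $\bot$. If nobody stops, the next state is $\top$ or $q_1$, with probability $1/2$ each.
- In $q_\kappa$, each auditor $(\kappa,\pm)$ may stop, which leads to $\bot$. Otherwise, the next state is $(\kappa,0,\varnothing)$ or $q_{1-\kappa}$, with probability $1/2$ each.
- In $(\kappa,b,a)$, the driver chooses $a'\in\{0,1\}$. If $a\neq\varnothing$, referee $a$ may *object*, which leads to $s_*$. Without an objection, the next state is $(\kappa,\,b+a'\bmod2,\,a')$.

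For $k\ge1$, let $a_k(t)=1$ if $2^{k-1}$ divides $t+1$, and $a_k(t)=0$ otherwise. Define $y_k:\mathbb Z\to\{0,1\}$ by $y_k(k+1)=0$ and $y_k(t)=y_k(t-1)+a_k(t)\bmod2$. A run has *level* $k$, *side* $\kappa$, and *phase* $\omega\in\{0,1\}$ if
$$s^t=\big(\kappa,\ y_k(t)+\omega\bmod 2,\ a_k(t)\big)\quad\text{for all large }t.$$

Put $u_k=2^{-k}$, $w_k=2^{-k-1}$, $\eta_k=4^{-k^2}$, and $\eta=\sum_{k\ge1}2^{-k}\eta_k$. The payoffs are given in the table. Auditor $(\kappa,-)$ always receives the negative of the payoff of auditor $(\kappa,+)$. The driver always receives 0, and all runs not listed pay 0 to everybody.

| Run | Auditor $(0,+)$ | Auditor $(1,+)$ | Inspector | Referee 1 | Referee 0 |
|---|---|---|---|---|---|
| level $k$, side 0, phase $\omega$ | $-u_k/4$ | $u_k$ | $-u_k^2$ | $(1+\omega)\eta_k$ | $-(1+\omega)\eta_k$ |
| level $k$, side 1, phase $\omega$ | $u_k$ | $-u_k/4$ | $-u_k^2$ | $(1+\omega)\eta_k$ | $-(1+\omega)\eta_k$ |
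| reaches $\top$ | $-1/4$ | $0$ | $1/7$ | $-\eta$ | $\eta$ |
| reaches $\bot$ | $0$ | $0$ | $0$ | $1$ | $1$ |

These payoffs lie in $[-1,1]$ and are Borel-measurable and tail-measurable.

**Step 2: A code for the stage.** Define
$$\varphi_k(t)=y_k(t+k+1),\qquad c(t)=\sum_{k\ge1}w_k\eta_k\varphi_k(t),\qquad r_k=\sum_{j\ge k}w_j\eta_j.$$
Then $\varphi_k(0)=0$ and $\varphi_k(t+2^{k-1})=1-\varphi_k(t)$. Direct calculation gives $r_{k+1}<w_k\eta_k$, $r_k\le\eta_k/3$, and, for $k\ge2$, $w_{k-1}\eta_{k-1}\ge16\eta_k$.

Let $t\ne t'$, and let $2^{j-1}$ be the largest power of 2 that divides $t-t'$. Then $j$ is the first index with $\varphi_j(t)\ne\varphi_j(t')$. Hence $c$ is injective. Comparing $t+1$ with $0$ in this way also gives
$$c(t+1)\le\eta_k/3\ \text{ if }a_k(t)=1,\qquad c(t+1)\ge16\eta_k\ \text{ if }a_k(t)=0.\tag{9}$$

We show that the lowest payoff of referee 1 in $\mathcal E^*(s_*,t)$ is $c(t)$. This implies the theorem.

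**Step 3: A subgame-perfect 0-equilibrium.** Nobody ever stops. Suppose that the latest visit to $s_*$ was at stage $t$, and that an entry state was reached at stage $t+k+1$. From then on, at each stage $\tau$ the driver chooses $a_k(\tau+1)$. In a state with last coordinate $a\ne\varnothing$, referee $a$ objects if and only if $a\ne a_k(\tau)$.

Starting from $s_*$ at stage $t$, this profile reaches $\top$ with probability $w_0=1/2$. With probability $w_k$, it produces level $k$, side $k\bmod2$, and phase $\varphi_k(t)$. So referees 1 and 0 receive $c(t)$ and $-c(t)$, respectively.

We have $w_{k+1}u_{k+1}=w_ku_k/4$ for $k\ge0$, and $\sum_{k\ge1}w_ku_k^2=1/14$. Hence every player has continuation payoff 0 wherever she may stop. By (9), no referee gains from a one-stage deviation either.

Under a deviation by any player other than the driver, her prescribed continuation payoff is therefore a bounded supermartingale. Almost surely, $s_*$ is visited finitely often, after which the play is absorbed or follows one level forever. So this supermartingale converges to her realized payoff, and the deviation is not profitable. The driver is indifferent. This argument applies after every history.

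**Step 4: The levels are forced.** Let $\sigma$ be any subgame-perfect $\varepsilon$-equilibrium of $\Gamma(s_*,t)$. Below, $o(1)$ denotes a quantity that tends to 0 with $\varepsilon$, uniformly in $t$ and $\sigma$.

Let $\pi$ be the probability that nobody stops at stage $t$, and let $R$ be the event that the play returns to $s_*$. For $k\ge1$, let $N_k$ be the event that an entry state is first reached at stage $t+k+1$. Then $\mathbf P_\sigma(N_k)\le\pi w_k$. Let $U=u_j$ on runs of level $j$ outside $R$, and $U=0$ on all other runs. Put
$$L_k=N_k\cap\{U=u_k\},\qquad d_k=\pi w_k-\mathbf P_\sigma(L_k)\ge0.$$
We claim that
$$d_k\le100\cdot4^k\varepsilon.\tag{10}$$

Let $\mu_0=\pi w_0$ and $\mu_k=\mathbf E_\sigma[U\mathbf 1_{N_k}]$. After any history that ends in $s_*$ or $q_\kappa$, both auditors $(\kappa,\pm)$ can secure 0. So their continuation payoffs are at most $\varepsilon$ in absolute value.

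Apply this to auditor $(k\bmod2,+)$, at the start of the game if $k=0$, and otherwise on the event that the play is still in its first waiting period at stage $t+k$. On this event, the runs in $R$ contribute at most $\varepsilon$ in absolute value, by the same observation at the first return. Therefore
$$\Big|\sum_{j\ge0}\big(\mu_{k+2j+1}-\mu_{k+2j}/4\big)\Big|\le2\varepsilon\qquad(k\ge0).$$
Subtracting the sums for $k$ and $k+2$ gives $|\mu_{k+1}-\mu_k/4|\le4\varepsilon$. By induction, $|\mu_k-\pi w_ku_k|\le6\varepsilon$.

Now $U^2=(U-u_k)^2+2u_kU-u_k^2$, and $|U-u_k|\ge u_k/2$ on $N_k\setminus L_k$. Consequently,
$$\mathbf E_\sigma[U^2\mathbf 1_{N_k}]\ge\pi w_ku_k^2-12\varepsilon u_k+u_k^2d_k/4.$$

Let $M\ge0$ be the supremum of the inspector's payoff over all starting stages and all subgame-perfect $\varepsilon$-equilibria from $s_*$. Since $\mathbf P_\sigma(R)\le1/2$, her payoff under $\sigma$ is at most
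$$\frac\pi{14}-\sum_{k\ge1}\mathbf E_\sigma[U^2\mathbf 1_{N_k}]+\frac M2\ \le\ 12\varepsilon-\frac14\sum_{k\ge1}u_k^2d_k+\frac M2.$$
Taking the supremum gives $M\le24\varepsilon$. Her payoff is also at least $-\varepsilon$, because she can stop. This proves (10).

As $d_k\le w_k$, it follows that $\sum_kd_k=o(1)$. Thus, apart from an event of probability $o(1)$, either the play is absorbed at stage $t+1$ or some $L_k$ occurs.

**Step 5: The phases are forced.** We prove by induction on $k$ that
$$\mathbf P_\sigma\big(L_k\text{ occurs and the phase differs from }\varphi_k(t)\big)=o(1).\tag{11}$$

Assume (11) for all indices below $k$. Stopping pays both referees 1. Together with Step 4, this shows that referees 1 and 0 receive, respectively, at least
$$c(t)-r_k-o(1)\quad\text{and}\quad-c(t)-r_k-o(1).\tag{12}$$
By uniformity, these bounds also hold in every subgame that starts in $s_*$, with $t$ replaced by the stage at which the subgame starts.

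For $a\in\{0,1\}$, let $W_a$ be the event that $N_k$ occurs and that, at some stage $\tau$ before any return to $s_*$, the last coordinate of the state is $a\ne a_k(\tau)$. Let referee $a$ deviate by objecting at the first such stage and otherwise following $\sigma$. We apply (9) and (12) to the subgame after the objection.

- Referee 1 obtains at least $15\eta_k-o(1)$, whereas on $L_k$ she receives at most $2\eta_k$.
- Referee 0 obtains at least $-2\eta_k/3-o(1)$, whereas on $L_k$ she receives at most $-\eta_k$.

Since $\mathbf P_\sigma(N_k\setminus L_k)\le d_k$, the equilibrium condition gives
$$\big(\eta_k/3-o(1)\big)\,\mathbf P_\sigma(W_a)-2d_k\le\varepsilon.$$
Thus $\mathbf P_\sigma(W_a)=o(1)$. On $L_k\setminus(W_0\cup W_1)$, the phase is $y_k(t+k+1)=\varphi_k(t)$. This proves (11).

Hence (12) holds for every $k$. Since $r_k\to0$, referee 1 receives at least $c(t)$ at every point of $\mathcal E^*(s_*,t)$. By Step 3, this bound is attained. ∎

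## 4 Discussion

**Finiteness of the set of states.** With countably many states, any bounded sequence $g$ can be a sequence of values. Take $S=\mathbb Z$ with the deterministic transition $s\mapsto s+1$. The quantity $t-s^t$ is constant along a run, so the payoff $g(t-s^t)$ is tail-measurable, and $v(0,t)=g(t)$.

**The source of the two periods.** Theorems 2.5 and 2.6 show that values and equilibrium payoffs are functions on the finite set $S\times\mathbb Z_{P\Lambda_m}$, although the payoff function itself need not be periodic. The factor $P$ is the period of the available punishments. The factor $\Lambda_m$ arises because these punishments can confine the play to a cycle, and different equilibrium payoffs can confine it to cycles of different lengths.

**Exact equilibria.** The transfer in Theorem 2.6 incurs an arbitrarily small error, since its tests can raise false alarms. We do not know whether the set of payoffs of 0-equilibria is periodic.

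**Subgame perfection with few players.** The proof of Theorem 2.6 punishes deviators at their minmax levels, which need not be credible. Subgame-perfect $\varepsilon$-equilibria may even fail to exist (Flesch, Kuipers, Mashiah-Yaakovi, Schoenmakers, Shmaya, Solan, and Vrieze [5]). Theorem 2.8 shows that periodicity can fail when they do exist. Our example uses eight players and a payoff function with infinite range. We do not know whether $\mathcal E^*(s,\cdot)$ must be periodic when there are two players, or when the payoff function has finite range.
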